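\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{Sparsity Adaptation in Breiman's Random Forest:\\ End Cuts, Error Bounds and Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node of a random forest that is offered only irrelevant features is split anyway. In a centered forest these splits make the error rate depend on the ambient dimension $d$, and Li and Paul remove this dependence with distance covariance weights. We prove that the standard forest, with empirical CART splits and uniform feature sampling, removes it unaided. Along a branch of logarithmic depth, almost all forced splits cut off a negligible part of the node. For a smooth regression function of $l$ features with nonvanishing partial derivatives, the squared error at a random point is at most $n^{-2/(2+l)+o(1)}$ in probability, for every fixed $d$ and every number $m$ of candidate features. The infinite forest has this rate in mean square whenever $l\ge2$ and $(d-m)/(d-1)\le 2^{-1/l}$, which includes the default $m=\lceil d/3\rceil$ once $d\ge18$. The exponent is the Lipschitz minimax exponent in dimension $l$. We then identify what the weights contribute to transfer learning. A source error far below the target estimation error can slow the unweighted residual forest by a power of $n$. With distance covariance weights, the risk is at most the source risk plus $n^{-2/(2+l)}$, up to logarithms.
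\end{abstract}

\noindent\textbf{MSC:} Primary 62G08; secondary 62G20.\\
\textbf{Keywords:} Random forest, sparsity, end-cut preference, transfer learning, distance covariance.

\section{Introduction}

The random forest of \citet{breiman01} is often credited with ignoring irrelevant features. Its own randomization appears to work against this. Each node examines only $m$ of the $d$ features and is split along the best of them. If the response depends on $l$ features and $m\le d-l$, a fixed fraction of the nodes on every branch see nothing but noise. Were these splits to discard a fixed fraction of the observations, a power of the sample size would be lost before the leaves are reached.

This matters for transfer learning, where a model trained on a large source sample is corrected on a small target sample. The correction is easier to learn than the target function only if the learner exploits its simplicity \citep{caipu}. \citet{lipaul} assume that the correction involves $l$ features. They fit a forest to the target residuals, with features drawn in proportion to their distance covariance with the residual \citep{szekely}. For centered forests, which always cut at midpoints, they bound the risk by $(n_t^{-1}+n_s^{-r_s})^{r_t}$ up to logarithms. Here $n_s$ and $n_t$ are the two sample sizes, $r_s\approx1/(d\log2+1)$, and at best $r_t\approx1/(l\log2+1)$. For the standard random forest (SRF) their evidence is numerical. This leaves two questions. Does the SRF need weights in order to attain a sparse rate? What rate does the weighted SRF attain?

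Existing theory does not answer the first question. Centered forests adapt to sparsity when the selection probabilities concentrate on the relevant features \citep{biau,klusowski21}. Results on sparse CART let every node examine every feature \citep{scornet,klusowski20,mazumder}. With feature subsampling, \citet{chi} obtain polynomial rates whose exponent deteriorates with $m/d$, and \citet{klusowskitian} obtain logarithmic rates for additive models. \citet{vu} obtain a minimax rate over a spectral class by assuming a lower bound on the progress made by the splits. In population versions of the forest, all cuts along an irrelevant feature are tied, so their location has to be postulated. \citet{mei} place them at the midpoint, while \citet[Assumption 3.7]{soonaye} place them at the edge of the cell.

The second convention reflects \emph{end-cut preference}: a single CART split of pure noise tends to lie near an end \citep[Theorem 11.1]{cart}. \citet{ishwaran} argued that this helps forests by preserving the sample. \citet{cattaneo} showed that it harms pointwise accuracy near the boundary, and \citet{xu} extended it to weak signals. To turn Ishwaran's argument into a rate, one needs the phenomenon to persist over order $\log n$ nested splits. These splits reuse the same responses, and the ends of each cell were selected by earlier maximizations over those responses.

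We prove that it persists. The main idea is that a split along a relevant feature uncovers one more binary digit of that feature, on which the earlier cut locations essentially did not depend. This renews the noise near the ends of all irrelevant sides. As a consequence, the unweighted SRF attains the exponent $2/(2+l)$ in probability for every $m$. It attains this exponent in mean square under an explicit condition on $m$, which the regression default satisfies for $d\ge18$. For $l\ge2$ the exponent exceeds that of a centered forest that is told the relevant features. To our knowledge, these are the first polynomial rates for the feature-subsampled SRF with continuous features whose exponent is free of both $d$ and $m$.

We also answer the second question, and show that the weights do have a role. The error of the source model makes irrelevant features slightly relevant, which can pull the forced cuts back to the middle. Distance covariance weights protect the forest against this, and give a risk in which the source and target errors add. Our assumptions on the correction are stronger than the Lipschitz condition of Li and Paul. As in their work, $d$ is fixed.

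\section{Transfer learning with the standard random forest}

Let $f_s$ and $f_t$ be the source and target regression functions, and let $\hat f_s$ be any source estimate that is independent of the target data. Put $R=f_t-f_s$ and $\delta=f_s-\hat f_s$. Subtracting $\hat f_s$ from the $n$ target responses leaves the residuals
\[
Y_i=g(X_i)+\xi_i,\qquad g=R+\delta,\qquad i=1,\dots,n.
\]
The case $\delta=0$ is ordinary sparse regression. We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$.

\begin{assumption}\label{a1}
The $X_i$ are i.i.d.\ uniform on $[0,1]^d$, with $d\ge2$. The $\xi_i$ are i.i.d.\ $N(0,\sigma^2)$, with $\sigma>0$, and independent of the $X_i$. Both $|R|$ and $|\delta|$ are bounded by $L$.
\end{assumption}

\begin{assumption}\label{a2}
$R$ depends only on the features in a set $S$ of size $l\ge1$. For some $c_0>0$ and $\alpha\in(0,1]$, and for all $j\in S$ and all $x,x'$,
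\[
c_0\le|\partial_jR(x)|\le L,\qquad |\partial_jR(x)-\partial_jR(x')|\le L|x-x'|^\alpha .
\]
\end{assumption}

These assumptions are in force unless stated otherwise. They allow interactions of every order among the relevant features.

\subsection{Review of the standard random forest}

For a rectangle $C$, let $|C|$ be its volume, $N(C)$ its number of observations and $\bar Y_C$ their mean response. Let $h_j(C)$ be its side lengths, and let $h(C)=\max_{j\in S}h_j(C)$ be the longest relevant side. Cutting side $j$ at relative position $t\in(0,1)$ gives a lower part $B=C_{j,t}$ and an upper part $B'$. The square root of the CART criterion is
\[
Z(C,j,t)=\sqrt{N(B)N(B')/N(C)}\;|\bar Y_B-\bar Y_{B'}|,
\]
taken to be zero if a part is empty.

A tree starts from $[0,1]^d$. A node with more than $k$ observations draws $m$ distinct features, successively and with probabilities proportional to given weights. We say that these features are \emph{offered}. The node is split by maximizing $Z$ over the offered features, with the threshold halfway between adjacent observations. Other nodes are leaves and predict their mean response. The same observations determine the splits and the predictions. Throughout,
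\[
k_*\le k<n,\qquad k_*=\lceil n^{2/(2+l)}\log^2n\rceil .
\]
We cap the depth at $\lceil\log^2n\rceil$. In Theorems \ref{t1} and \ref{t2} the cap is reached with negligible probability and can be dropped.

The forest $\hat g$ averages independently randomized trees. The \emph{infinite} forest is the expectation over the randomization, and a forest is \emph{unweighted} if all weights are equal. Every tree uses the whole sample. If trees use subsamples drawn without replacement, our upper bounds hold with $n$ replaced by the subsample size, by conditioning on the subsample.

\subsection{The transfer learning method}

The method we analyze is Algorithm 4 of \citet{lipaul}, with an arbitrary source estimate, the above stopping rule, and no bootstrap.
\begin{enumerate}
\item Compute the residuals from $\hat f_s$ on two independent target samples of size $n$.
\item On the first sample, compute the squared sample distance covariance $\hat\omega_j$ between feature $j$ and the residual. We use the nonnegative $V$-statistic of \citet{szekely}.
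\item On the second sample, grow a forest $\hat g$ with weights $\hat\omega_j$. Return $\hat f_t=\hat f_s+\hat g$.
\end{enumerate}
Note that $\hat f_t-f_t=\hat g-g$.

\section{Theoretical results}

We begin with the structural result behind the rates. Put $c_*=(c_0/4L)^2$ and $T=\lceil K_0\log n\rceil$, where $K_0$ is a constant. A \emph{branch} is a sequence of rectangles $C_0\supset\dots\supset C_v$, with $v\le T$, such that each $C_{s-1}$ has more than $k$ observations and $C_s$ is one part of the best cut of $C_{s-1}$ along some feature. The starting rectangle, the features and the parts may be chosen arbitrarily after seeing the data.

Fix $\eta\in(0,c_*)$ and an integer $b\ge1$. A cut $(j,t)$ is an \emph{end cut} if $\min(t,1-t)<\eta$. It is a \emph{middle cut} if $j\in S$ and $|t-1/2|<\eta$. Step $s$ of a branch is
\begin{itemize}
\item \emph{long} if it cuts a relevant side of length at least $c_*h(C_{s-1})$;
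\item \emph{thin} if $|C_s|<\eta|C_{s-1}|$;
\item \emph{clean} if the steps of the branch among $s,\dots,s+b-1$, up to and including the first thin one if there is one, are all middle cuts or end cuts.
\end{itemize}

\begin{prop}[Persistence of end cuts]\label{p1}
Let $\delta=0$ and fix $K_0$, $b$, $\eta$ and $\varepsilon>0$. With probability $1-O(n^{-2})$, every branch has at most $\varepsilon\log n$ long steps that are not clean.
\end{prop}

A long step occurs whenever the longest relevant side is offered, and a test point rarely takes a thin step. The proposition therefore describes nearly all splits on the path of a test point. This leads to our first rate. Below, $X$ is an independent uniform test point.

\begin{theorem}[Every value of $m$]\label{t1}
Let $\delta=0$ and $1\le m\le d$. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $n$, the following holds with probability at least $1-n^{-\varepsilon'}$. The leaf $C$ of an unweighted tree that contains $X$ satisfies
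\[
\prod_{j\notin S}h_j(C)\ge n^{-\varepsilon},\qquad h(C)\le n^\varepsilon(k/n)^{1/l},\qquad |\bar Y_C-R(X)|\le n^\varepsilon(k/n)^{1/l}.
\]
Hence, for $k=k_*$, an unweighted forest of $n^{o(1)}$ trees satisfies $|\hat g(X)-R(X)|^2\le n^{-2/(2+l)+o(1)}$ with probability tending to one.
\end{theorem}

For $m=1$, a fraction $1-l/d$ of the splits are along irrelevant features. The first inequality says that together they cost only a factor $n^{o(1)}$ in volume. For a fixed number of trees, the conclusion extends to functions that are not monotone.

\begin{corollary}\label{c1}
In Assumption \ref{a2}, replace the bound $|\partial_jR|\ge c_0$ by two conditions for each $j\in S$. First, $\partial_jR\ne0$ almost everywhere. Second, however the other features are restricted to intervals or points, the average of $R$ over them is nonconstant on every interval of $x_j$. Let $\delta=0$, $k=k_*$ and $1\le m\le d$. An unweighted forest with a fixed number of trees satisfies $|\hat g(X)-R(X)|^2\le n^{-2/(2+l)+o(1)}$ with probability tending to one.
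\end{corollary}

This covers all additive functions with nonconstant analytic components, including the corrections simulated by \citet{lipaul}.

The mean squared error (MSE) is also sensitive to rare paths on which some relevant feature is seldom offered. Our main theorem controls these paths as well.

\begin{theorem}[Mean squared error]\label{t2}
Let $\delta=0$ and $l\ge2$, and suppose that
\begin{equation}\label{cond}
\frac{d-m}{d-1}\le2^{-1/l}.
\end{equation}
For each $\varepsilon>0$ and all large $n$, the unweighted infinite forest satisfies
\[
\E\|\hat g-R\|^2\le n^\varepsilon(k/n)^{2/l}.
\]
In particular, its MSE is at most $n^{-2/(2+l)+o(1)}$ when $k=k_*$. If $(d-m)/(d-1)\le4^{-1/l}$, the same holds for any number of trees.
\end{theorem}

Condition \eqref{cond} holds for all $l\ge2$ if $m\ge d/3$ and $d\ge18$. It also holds if $m\ge1+(d/l)\log2$. Both theorems are uniform over the functions in Assumption \ref{a2} with given constants. No estimator has a larger exponent for all values of these constants. Indeed, adding a linear function embeds a H\"older ball of smoothness $1+\alpha$ in such a class, and the minimax exponent of that ball tends to $2/(2+l)$ as $\alpha\to0$ \citep{stone}. For a fixed $\alpha$, higher-order smoothers can be faster.

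We now allow a source error. The next result shows that the adaptation of the unweighted forest is fragile.

\begin{theorem}[Instability without weights]\label{t3}
Let $m\le d-l$ and $0<\gamma<1/2$, and take
\[
R(x)=\sum_{j\in S}x_j,\qquad\delta(x)=n^{-\gamma}\sum_{j\notin S}x_j .
\]
There is $c>0$ such that, for any node sizes $k\ge k_*$, an unweighted forest with a fixed number of trees satisfies
\[
\liminf_{n\to\infty}\Pp\bigl(|\hat g(X)-g(X)|\ge n^{-1/(2+l)+c}\bigr)>0 .
\]
\end{theorem}

When $\gamma>1/(2+l)$, this source error is negligible beside the desired estimation error, and yet it changes the exponent. Distance covariance weights remove the problem for every source error.

\begin{theorem}[Transfer learning with weights]\label{t4}
Let $2\le l\le m$ and $k=k_*$. For any number of trees and all large $n$, the method of Section 2.2 satisfies
\[
\E\|\hat f_t-f_t\|^2\le K\log^2n\,\Bigl(\E\|\hat f_s-f_s\|^2+n^{-2/(2+l)}\Bigr),
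\]
where $K$ depends neither on $n$ nor on the source estimate.
\end{theorem}

For a Lipschitz $f_s$ and a truncated rate-optimal source estimate, the bound is $n_s^{-2/(2+d)}+n_t^{-2/(2+l)}$ up to logarithms. The source risk enters with power one, whereas the bound for centered forests raises it to the power $r_t<1$.

\section{Takeaways for feature weighting}

For large $d$, condition \eqref{cond} says roughly that $(1-m/d)^l\le1/2$. A node should see some relevant feature at least half of the time. In the simulation setting $d=50$, $l=5$ of Li and Paul, this means $m\ge8$. Since end-cut preference sets in slowly, weights may still help appreciably at practical sample sizes, even under exact sparsity.

The two population conventions mentioned in the introduction describe different regimes. Proposition \ref{p1} supports placing cuts at the edge when a feature is exactly irrelevant. The proof of Theorem \ref{t3} shows that a slope only polynomially larger than $n^{-1/2}$ keeps them in the interior for order $\log n$ levels. Residuals from an estimated source model will seldom be exactly sparse. For the SRF, the weights thus supply robustness to the source error.

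\section{Conclusion}

The standard forest adapts to exact sparsity through the locations of its forced splits, and distance covariance weights make the sparse rate stable under transfer. Several questions remain. Our proof gives no explicit form for the factor $n^{o(1)}$, and we do not claim that \eqref{cond} is necessary. Growing dimension, dependent features, bootstrap resampling and fully grown trees are not covered.

\section{Proof of theoretical results}

Throughout, $K$ denotes a constant that may change between occurrences. Unless stated otherwise, it depends only on $d$, $\sigma$, $c_0$, $L$ and $K_0$. We take $n$ large in terms of all fixed parameters. ``With high probability'' means with probability $1-O(n^{-2})$. Since $|\hat g|\le\max_i|Y_i|$, the Cauchy--Schwarz inequality shows that an event of probability $O(n^{-2})$ contributes $O(n^{-1}\log n)$ to the MSE. We ignore such contributions. The standard concentration and chaining inequalities used below are in \citet{blm}.

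\subsection{Additional lemmas}

Write $\xi(B)=\sum_{X_i\in B}\xi_i$, and let $\bar f_B$ be the Lebesgue average of $f$ on $B$. The first lemma is a uniform concentration bound of a familiar kind; compare \citet{wager}.

\begin{lemma}\label{l1}
With high probability the following event $\cE$ holds. For every rectangle $B$, with $u_B=\sqrt{n|B|\log n}+\log n$:
\begin{enumerate}
\item[(a)] $|N(B)-n|B||\le Ku_B$ and $|\xi(B)|\le K\sqrt{N(B)\log n}$;
\item[(b)] $|\sum_{X_i\in B}(g(X_i)-\bar g_B)|\le Ku_B$ and $|\sum_{X_i\in B}(R(X_i)-\bar R_B)|\le K(h(B)+1/n)u_B$;
\item[(c)] if $n|B|\ge\log^2n$, at least $n|B|/4$ observations in $B$ have $|\xi_i|\ge\sigma$.
\end{enumerate}
Moreover, any two observations differ by at least $n^{-5}$ in every feature.
\end{lemma}

\begin{proof}
Given the features, rectangles select at most $(n+1)^{2d}$ sets of observations. A Gaussian union bound gives the claim on $\xi(B)$. For rectangles with corners in $n^{-1}\mathbb Z^d$, the rest of (a)--(c) follows from Bernstein's inequality and a union bound, using $\Pp(|\xi_i|\ge\sigma)>0.3$.

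A general $B$ lies in a grid rectangle $B^+$ such that $B^+\setminus B$ is covered by $2d$ grid slabs of width $1/n$. These hold $O(\log n)$ observations. For a function $f$ with oscillation $o$ on $B^+$, we have $|\bar f_B-\bar f_{B^+}|\le o\min\{1,2d/(n|B^+|)\}$. So its centered sums over $B$ and $B^+$ differ by at most $Ko\log n$, which gives (b). The last claim is a union bound over pairs.
\end{proof}

With $B=C_{j,t}$ and $B'=C\setminus B$, define the population score
\[
z_f(C,j,t)=\sqrt{n|C|t(1-t)}\,|\bar f_B-\bar f_{B'}|.
\]
Put $\psi_j(C)=n|C|h_j(C)^2$ for $j\in S$, and $\psi_j(C)=0$ otherwise. Call $j$ \emph{strong} at $C$ if $\psi_j(C)\ge\log^2n$. On $\cE$, a node with more than $k$ observations has $n|C|\ge k/2$, and a node with at most $k$ has $n|C|\le2k$.

\begin{lemma}\label{l2}
On $\cE$, every rectangle $C$ with $n|C|\ge k/2$ has the following properties.
\begin{enumerate}
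\item[(a)] $|Z(C,j,t)-z_g(C,j,t)|\le K\sqrt{\log n}$ for all $j$ and $t$.
\item[(b)] $z_R(C,j,t)=\frac12\lambda(t)\sqrt{t(1-t)\psi_j}$, where $c_0\le\lambda(t)\le L$ and $|\lambda(t)-\lambda(\frac12)|\le Lh_j^\alpha$.
\item[(c)] $\max_j\psi_j\ge\frac18\log^{2+4/l}n$. Thus a relevant side within any fixed factor of $h(C)$ is strong.
\item[(d)] Let $\delta=0$. If the longest offered relevant side $i$ is strong, the selected cut $(j,t)$ has $j\in S$, $h_j\ge c_*h_i$ and $c_*\le t\le1-c_*$. The best cut along any strong feature $j$ satisfies
\begin{equation}\label{mid}
(t-1/2)^2\le K\bigl(h_j^\alpha+\sqrt{(\log n)/\psi_j}\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetry let $t\le1/2$. If $n|B|$ is at most a large multiple of $\log n$, both scores are $O(\sqrt{\log n})$. Otherwise the two sample means have absolute error $O(\sqrt{\log n/(n|B|)})$, and the three counts have relative error of the same order.

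(b) For $j\notin S$ both sides vanish. For $j\in S$, let $\varphi(u)$ be the average of $R$ over the slice $x_j=u$ of $C$. Its derivative has constant sign and obeys the bounds of Assumption \ref{a2}. If $U$ and $V$ are uniform on the two parts of side $j$, then $|\bar R_B-\bar R_{B'}|=\E\int_U^V|\varphi'|$ and $\E(V-U)=h_j/2$. So $\lambda(t)$ is a weighted average of $|\varphi'|$.

(c) Since $h(C)^l\ge|C|$, we have $\max_j\psi_j\ge(k/2)(k/2n)^{2/l}$.

(d) By (a) and (b), the selected cut has $z_R\ge\frac14c_0\sqrt{\psi_i}-2K\sqrt{\log n}\ge\frac18c_0\sqrt{\psi_i}$. Hence $j\in S$ and
\begin{equation}\label{bal}
t(1-t)h_j^2\ge c_*h_i^2 .
\end{equation}
As $h_j\le h_i$, this gives the first assertion. For \eqref{mid}, compare the best cut along $j$ with its midpoint cut, and use $2\sqrt{t(1-t)}\le1-2(t-1/2)^2$.
\end{proof}

Write $\E_X$ for expectation over the test point alone.

\begin{lemma}\label{l3}
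Let $C$ be the leaf of a tree that contains $X$. On $\cE$,
\[
\E_X(\bar Y_C-\bar g_C)^2\le\frac{K\log^4n}{k},\qquad
\E_X(\bar Y_C-g(X))^2\le K\Bigl(\frac{\log^4n}{k}+\|\delta\|^2+\E_Xh(C)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Lemma \ref{l1} and the boundedness of $g$ give $(\bar Y_C-\bar g_C)^2\le K\log n/N(C)$ and $n|C|\le KN(C)\log n$. Each level has at most $n/k$ internal nodes, so there are at most $1+\lceil\log^2n\rceil n/k$ leaves. Summing over them gives the first bound. For the second, use $|\bar R_C-R(X)|\le Kh(C)$ and $\E_X(\bar\delta_C-\delta(X))^2\le\|\delta\|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

Here $\delta=0$. Fix a small $\kappa\in(0,1/(3l^2))$ and put $\kappa_1=\alpha\kappa/20$. We first divide a branch into a bounded number of windows, in each of which every feature is either very strong or essentially noise. The deterministic claims in this subsection are made on $\cE$.

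Call $C$ \emph{regular} if $n|C|\ge k/2$, $h(C)\le n^{-\kappa}$, and no $\psi_j(C)$ lies in $(1,n^{2\kappa})$. By Lemma \ref{l2}(c,d), a long step multiplies the volume and the side being cut by at most $1-c_*$. All the $\psi_j$ and $h_j$ are nonincreasing along a branch. Consequently,
\begin{equation}\label{irr}
\text{at most $K\kappa\log n$ long steps start at nodes that are not regular.}
\end{equation}

A \emph{window} starts at the first regular node $C$ and comprises the subsequent nodes of volume at least $n^{-\kappa_1}|C|$. The next window starts at the next regular node after these, and so on. There are at most $1+1/\kappa_1$ windows. In the window starting at $C$, call $j$ \emph{active} if $\psi_j(C)\ge n^{2\kappa}$, and \emph{inactive} otherwise. An \emph{active step} joins two nodes of one window by cutting an active feature.

Throughout the window, inactive features have $\psi_j\le1$, and active features have $\psi_j\ge n^{2\kappa-3\kappa_1}\ge n^\kappa$. By \eqref{mid}, every active step has
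\begin{equation}\label{half}
|t-1/2|\le n^{-4\kappa_1}.
\end{equation}

The next lemma will bound the scores in the interior of a node. For $0<u\le1$, put
\[
\Omega_u(D)=\sup\bigl\{|\xi(B)|/\sqrt{n|D|}:\ B\subset D\text{ a rectangle},\ |B|\le u|D|\bigr\}.
\]

\begin{lemma}\label{l4}
For each fixed $u$, with high probability, every chain of rectangles $D_1\supset\dots\supset D_v$ with $|D_{i+1}|\le\frac23|D_i|$ and $n|D_v|\ge\log^2n$ satisfies
\[
\sum_{i\le v}\Omega_u(D_i)\le Ku^{1/4}\log n .
\]
The constant $K$ does not depend on $u$.
\end{lemma}

\begin{proof}
Note that $v\le K\log n$. Pick $x\in D_v$, and integers $a_{ij}$ with $h_j(D_i)\le2^{-a_{ij}}<2h_j(D_i)$. In direction $j$, take the dyadic interval of length $2^{-a_{ij}}$ containing $x_j$, together with its neighbors. The product $\hat D_i$ of these sets contains $D_i$. Put $\nu_i=n\prod_j2^{-a_{ij}}$. Then $n|D_i|\le\nu_i\le2^dn|D_i|$ and $\nu_i\le n|\hat D_i|\le3^d\nu_i$.

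The sequence $(\hat D_i,\nu_i)$ is determined by $\lceil\log_2n\rceil$ binary digits of each $x_j$ and by $d$ monotone integer sequences of length and range $O(\log n)$. There are therefore at most $n^K$ such sequences.

Fix one, and condition on features satisfying the count bound of Lemma \ref{l1}(a). It suffices to bound
\[
F=\sum_i\nu_i^{-1/2}\sup\{|\xi(B)|:\ B\subset\hat D_i,\ n|B|\le u\nu_i\}.
\]
Each rectangle in the $i$th supremum holds at most $2u\nu_i$ observations. Rectangles form a VC class, so their empirical $L^2$ covering numbers at radius $y$ are at most $(K/y)^K$. Dudley's entropy bound gives $\E F\le Kv\sqrt{u\log(e/u)}$.

Also, $F$ is a maximum of linear forms in $(\xi_1,\dots,\xi_n)$ whose squared norms are at most
\[
\sum_{i,i'}\frac{2u\min(\nu_i,\nu_{i'})}{\sqrt{\nu_i\nu_{i'}}}\le Kuv .
\]
Gaussian concentration gives $\Pp(F>\E F+y\sqrt u\log n)\le n^{-y^2/K}$. Take $y$ large and apply a union bound over the sequences.
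\end{proof}

The following lemma is the main step. It produces a large noise sum near an end of each inactive side, although that end was chosen from the data.

\begin{lemma}\label{l5}
For $H,\varepsilon>0$ there is an integer $I$ such that, with high probability, the following holds on every branch. All but $\varepsilon\log n$ active steps produce a child $D$ such that, for every inactive $j$,
\begin{equation}\label{wit}
|\xi(D_{j,t})|\ge H\sqrt{n|D|t}\quad\text{for some }t\in\{2^{-1},\dots,2^{-I}\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: fixing the window.} A window is determined by its first rectangle and by a word that lists the feature cut and the part kept at each step. By the spacing bound in Lemma \ref{l1}, we can move the faces of the first rectangle by at most $n^{-10}$, onto the grid $n^{-10}\mathbb Z$, without changing its observations. No later threshold changes. Lengths and volumes in the window change by factors $1+O(n^{-9})$, which are absorbed in the estimates below.

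There are at most $n^K$ pairs of a grid rectangle and a word. Fix such a pair, with rectangle $C$. Let $\varepsilon'=\varepsilon/(1+1/\kappa_1)$. We bound the probability that $\cE$ holds, the pair describes a window, and more than $\varepsilon'\log n$ of its active steps violate \eqref{wit}. It suffices to make this probability smaller than any prescribed power of $n$ by choosing $I$.

\emph{Step 2: revealing one digit at a time.} Rescale the active sides of $C$ to $[0,1]$. If all active cuts were exact bisections, the word would prescribe a dyadic interval for each active side at each step. Call these intervals \emph{ideal}. By \eqref{half} and induction, the true endpoints are within $KTn^{-4\kappa_1}$ of the ideal ones. True lengths are at least $n^{-\kappa_1}$, so each active side is cut at most $w=\lfloor\log_2(2n^{\kappa_1})\rfloor$ times. We discard words that violate this.

A \emph{zone} is an interval of radius $n^{-3\kappa_1}$ around a multiple of $2^{-w}$, including $0$ and $1$. Each active cut lies in the zone around its ideal position. Zones occupy the same fraction $O(n^{-2\kappa_1})$ of each dyadic interval of length $2^{-w}$. Call an observation in $C$ \emph{marked} if one of its active features lies in a zone.

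Let $\cG_0$ be generated by the following information: which observations lie in $C$, their responses, their inactive features, which of them are marked, and all features of the marked ones. Put $y_i=Y_i-R(x_C)$, where $x_C$ is the center of $C$. Given $\cG_0$, the active feature vectors of the unmarked observations are independent. Their densities are proportional to $\exp\{-(Y_i-R(x))^2/2\sigma^2\}$ on the product of the active sides with the zones removed. The oscillation of $R$ on $C$ is $O(n^{-\kappa})$. Hence, if $\max_i|y_i|\le\log n$, these densities are uniform up to factors $1+o(1)$. Under the uniform law, the first $w$ binary digits of all the active features are independent and fair.

Suppose that the $v$th active letter of the word is the $q$th one on feature $j$. Obtain $\cG_v$ from $\cG_{v-1}$ by revealing the $q$th digit of feature $j$ for all observations in $C$. Given $\cG_{v-1}$, and if $\max_i|y_i|\le\log n$, these digits are independent across unmarked observations. Each takes either value with probability at least $1/3$.

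Now follow the word with one change: at an active letter, maximize $Z$ only over thresholds in the zone around the ideal position. Stop if no cut is possible. After $v$ active letters and any further inactive letters, this auxiliary process has a $\cG_v$-measurable set of observations and $\cG_v$-measurable inactive sides. Indeed, an inactive cut uses only known responses and known features. A threshold in the prescribed zone separates the unmarked observations by their new digit, and the marked ones by their known positions. On $\cE$, the auxiliary process has the same observations and inactive sides as the true window. This is because the unrestricted maximizer lies in the zone, and the maximizing partition is almost surely unique.

\emph{Step 3: fresh fluctuations near the ends.} At the $v$th active letter, let $P^\circ$ and $D^\circ$ be the parent and child formed from the ideal active intervals and the current inactive sides of the auxiliary process. Both rectangles are $\cG_{v-1}$-measurable. For an inactive $j$ and $1\le a<I$, define the shells
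\[
E_a=D^\circ_{j,2^{-a}}\setminus D^\circ_{j,2^{-a-1}},\qquad E_a'=P^\circ_{j,2^{-a}}\setminus P^\circ_{j,2^{-a-1}},
\]
and the sums
\[
W_a=\sum_{X_i\in E_a}y_i-n\int_{E_a}\{R(x)-R(x_C)\}\,dx .
\]
Let $\mathcal R_v\in\cG_{v-1}$ be the event that the process has not stopped, that $\max_i|y_i|\le\log n$, and that for all such $j$ and $a$,
\[
n|E_a|\ge\log^3n,\qquad\sum_{X_i\in E_a'\text{ unmarked}}y_i^2\ge\sigma^2n|E_a|/10 .
\]
On $\cE$, the event $\mathcal R_v$ holds at each active step of the window. To see this, note that $n|E_a'|\ge2^{-I}k/3$. Outside the zones, $E_a'$ consists of $O(n^{l\kappa_1})$ congruent rectangles, and Lemma \ref{l1}(c) applies to each of them. Also, $|y_i-\xi_i|=o(1)$.

Condition on $\cG_{v-1}$ and suppose that $\mathcal R_v$ holds. For fixed $j$, the variables $W_1,\dots,W_{I-1}$ are independent, because the shells are disjoint. Each is a constant plus a sum of independent terms bounded by $\log n$, with variance at least $\sigma^2n|E_a|/45$. A normal variable is most likely to lie in an interval of given length when that interval is centered at its mean. So the Berry--Esseen inequality gives
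\[
\Pp\bigl(|W_a|>(3H+1)\sqrt{n|E_a|}\bigm|\cG_{v-1}\bigr)\ge p,
\]
where $p>0$ depends only on $H$ and $\sigma$.

Say that letter $v$ \emph{fails} if $\mathcal R_v$ holds and, for some inactive $j$, no shell exceeds this level. Failure is $\cG_v$-measurable and has conditional probability at most $d(1-p)^{I-1}$. Summing over subsets of the at most $T$ letters, we find for large $I$ that
\[
\Pp(\text{more than }\varepsilon'\log n\text{ failures})\le2^T\{d(1-p)^{I-1}\}^{\varepsilon'\log n}.
\]
This is below any prescribed power of $n$ if $I$ is large enough.

\emph{Step 4: returning to the true child.} On $\cE$, Lemma \ref{l1}(a,b) gives $W_a=\xi(E_a)+O(n^{-\kappa}\sqrt{n|E_a|\log n})$. The corresponding shell of the true child $D$ differs from $E_a$ by boundedly many rectangles of relative volume $O(n^{-2\kappa_1})$. By Lemma \ref{l1}(a), its noise sum is $\xi(E_a)+o(\sqrt{n|E_a|})$. If the letter does not fail, then for each inactive $j$ some $a$ has
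\[
|\xi(D_{j,2^{-a}})-\xi(D_{j,2^{-a-1}})|\ge3H\sqrt{n|D|2^{-a-1}} .
\]
Since $3>1+\sqrt2$, one of these two slabs satisfies \eqref{wit}.
\end{proof}

\begin{lemma}\label{l6}
For $\eta\in(0,1/2)$ and $\varepsilon>0$ there is $u>0$ such that, with high probability, the following holds on every branch. All but $\varepsilon\log n$ active steps produce a child $D$ with this property: for every rectangle $C'\subset D$ with $|C'|\ge(1-u)|D|$, the best cut of $C'$ along each inactive feature has $\min(t,1-t)<\eta$.
\end{lemma}

\begin{proof}
By \eqref{half}, the children of the active steps form a chain as in Lemma \ref{l4}. We choose three constants in turn, each time excluding at most $(\varepsilon/3)\log n$ children. First choose $\Gamma$ so that $\Omega_1(D)\le\Gamma$. Next choose $I$ so that \eqref{wit} holds with $H=4L+2+14\Gamma/\sqrt\eta$. Last choose $u\le2^{-I-2}$ so that $\Omega_u(D)\le2^{-I}/(2d)$.

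Take a remaining child $D$, a rectangle $C'$ as in the statement, and an inactive $j$. Put $B=C'_{j,t}$ and $\hat t=N(B)/N(C')$. Uniformly for $t$ in a fixed compact subset of $(0,1)$, we have $\hat t=t+o(1)$ and
\begin{equation}\label{noise}
\left|Z(C',j,t)-\frac{|\xi(B)-\hat t\,\xi(C')|}{\sqrt{N(C')\hat t(1-\hat t)}}\right|\le L .
\end{equation}
Indeed, by Lemma \ref{l1}(b) the contribution of $R$ is at most $(1+o(1))z_R+O(n^{-\kappa}\sqrt{\log n})$, and $z_R\le L/4$ because $\psi_j\le1$. It follows that
\[
Z(C',j,t)\le L+6\Gamma/\sqrt\eta\qquad\text{for }\eta\le t\le1-\eta .
\]

Let $t_*$ satisfy \eqref{wit} and take $B=D_{j,t_*}\cap C'$. This is a lower part of $C'$ whose relative length is between $3t_*/4$ and $5t_*/4$. It differs from $D_{j,t_*}$ by at most $2d$ disjoint rectangles of volume at most $u|D|$. Hence
\[
|\xi(B)|\ge(H-1)\sqrt{n|D|t_*},\qquad|\hat t\,\xi(C')|\le2\Gamma\sqrt{n|D|t_*}.
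\]
The denominator in \eqref{noise} is at most $2\sqrt{n|D|t_*}$. This cut therefore has score at least $(H-1-2\Gamma)/2-L$, which exceeds $L+6\Gamma/\sqrt\eta$.
\end{proof}

We can now finish the proof of the proposition. Put $\eta_b=\eta$. For $i=b,\dots,1$, let $u_i$ be given by Lemma \ref{l6} for $\eta_i$ and $\varepsilon/(3b^2)$, and put $\eta_{i-1}=\min(\eta_i,u_i/b)$. At most $\varepsilon(\log n)/(3b)$ active steps are exceptional in any of these applications.

Consider the inactive steps that follow a nonexceptional active step with child $D$, inside its window. Suppose the first $i-1$ of them removed fractions smaller than $\eta_1,\dots,\eta_{i-1}$. The current node then has volume at least $(1-u_i)|D|$. So the $i$th cut is within $\eta_i$ of an end, and it removes a fraction smaller than $\eta_i$ unless the step is thin. By induction, up to $b$ consecutive inactive steps are end cuts, as far as the first thin step. Active steps are middle cuts by \eqref{half}.

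A long step inside a window cuts a strong feature, so it is active. It is therefore clean, unless the $b$ steps beginning with it contain an exceptional active step or leave the window. With \eqref{irr}, the number of long steps that are not clean is at most
\[
K\kappa\log n+(\varepsilon/3)\log n+b(1+1/\kappa_1).
\]
Choosing $\kappa$ small at the outset makes this at most $\varepsilon\log n$. \qed

\subsection{From end cuts to the shape of a leaf}

A \emph{schedule} is a sequence $\M=(M_1,M_2,\dots)$ of i.i.d.\ candidate sets. Let $\hat g_\M$ be the tree in which all nodes at depth $s-1$ are offered $M_s$. Given the data and a point $x$, the path of $x$ in this tree has the same law as in an ordinary tree. In particular, the infinite forest equals $\E_\M\hat g_\M$. In this subsection the weights are equal and $\delta=0$.

Suppose that every relevant feature is offered during a stretch of levels. The side that is longest at the start remains longest until it is offered, so the stretch contains a long step. A path has at most $(\log n)/c_*$ long steps, since each multiplies the volume by at most $1-c_*$. A stretch of $l$ levels offers all relevant features with probability at least $d^{-l}$. Call $\M$ \emph{good} if its first $T$ levels contain more than $(\log n)/c_*$ disjoint such stretches. By a Chernoff bound, we can fix $K_0$ so that $\M$ is good with high probability. On $\cE$, every path of a good schedule ends before depth $T$.

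We measure the shape of a node by
\[
Q(C)=\frac{h(C)^l}{|C|}=\prod_{j\in S}\frac{h(C)}{h_j(C)}\prod_{j\notin S}\frac1{h_j(C)} .
\]
A leaf with at most $k$ observations satisfies
\begin{equation}\label{shape}
\prod_{j\notin S}h_j(C)\ge1/Q(C),\qquad h(C)^l\le2Q(C)\,k/n .
\end{equation}

Divide the levels into blocks of length $b$, and number the levels of a block $1,\dots,b$. Let $\tau_j$ be the first level of the block that offers $j$, with $\tau_j=b+1$ if there is none. For nonempty $A\subset S$, let $n_{j,A}$ count the levels $s\in[\tau_j,b]$ with $M_s\cap A\ne\emptyset$. Define
\[
\Lambda=\max_{j\in S,\ \emptyset\ne A\subset S}2^{\,\tau_j-1+n_{j,S}-l\,n_{j,A}/|A|}\ \ge1 .
\]
The blocks give i.i.d.\ copies $\Lambda_1,\Lambda_2,\dots$, which depend only on the schedule.

The next lemma uses the tendency of CART to balance the relevant sides. \citet{mei} established this tendency in a population model with midpoint cuts. The rule also resembles the longest-connected-queue policy of \citet{te}.

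\begin{lemma}\label{l7}
Fix $\theta\in(0,1)$ and $b$. With high probability over the data, the following holds for every good schedule and every starting rectangle $C_0$. If $X$ is uniform on $C_0$ and $C$ is its leaf, then
\[
\E_XQ(C)^\theta\le K_b\,Q(C_0)^\theta\,n^{K/b}\prod_{i\le\lceil T/b\rceil}\Lambda_i^\theta .
\]
Here $K_b$ may depend on $b$, and $K$ depends on neither $b$ nor $\theta$.
\end{lemma}

\begin{proof}
Choose $\eta<c_*$ with $3b\eta\le1$ and $2^b\eta^{1-\theta}\le1/b$. Apply Proposition \ref{p1} with $\varepsilon=b^{-2}$. Put $U_j=\log_2(1/h_j)$ and $\beta=2lb+\log_2(1/c_*)$. Let $\bar U_A$ be the mean of the $U_j$ over $A$, and define
\[
\Psi_A=\bar U_A-\beta|A|,\qquad\Psi=\min_{\emptyset\ne A\subset S}\Psi_A .
\]
These quantities are nondecreasing along a path, and $h\le2^{-\Psi}\le2^{l\beta}h$.

\emph{Progress in one block.} Consider a completed block with no thin step. Let $j$ be a longest relevant side at its start. If $\tau_j\le b$, step $\tau_j$ is long, and we suppose that it is clean. We claim that the increase of $\Psi$ over the block satisfies
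\begin{equation}\label{prog}
\Delta\Psi\ge\min_A\,n_{j,A}/|A|-1 .
\end{equation}
It suffices to show that each $\Psi_A$ ends at least $n_{j,A}/|A|-1$ above the initial value of $\Psi$. This is clear if initially $\Psi_A>\Psi+b$, or if some $U_i$ with $i\in A$ grows by at least $lb$. Assume that neither happens, and put $a=|A|$. Comparing $\Psi_A$ with $\Psi_{A\setminus\{i\}}$ and $\Psi_{A\cup\{i'\}}$ at the start gives
\[
U_i\le\bar U_A+(a-1)(\beta+b)\quad(i\in A),\qquad U_{i'}\ge\bar U_A+(a+1)(\beta-b)\quad(i'\in S\setminus A).
\]
The first inequality is trivial if $a=1$. The initial gap $U_{i'}-U_i$ is thus at least $2\beta-2lb$, and it stays above $\log_2(1/c_*)$ throughout the block. Also, initially $\bar U_A\le\min_iU_i+l\beta+b$. So the sides in $A$ stay within a fixed factor of $h$, and they are strong.

By Lemma \ref{l2}(d), whenever a member of $A$ is offered, a member of $A$ is cut at a position in $[c_*,1-c_*]$. From step $\tau_j$ onward this must be a middle cut. It raises $\sum_{i\in A}U_i$ by at least $1-3\eta$. This proves \eqref{prog}.

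\emph{Averaging over the test point.} Let $r_s=|C_s|/|C_{s-1}|$, and put $\chi(r)=r^{1-\theta}+(1-r)^{1-\theta}$. Then $1\le\chi\le2^\theta$, and $\chi\le1+1/b$ at an end cut. Let $w_s=2^b$ if step $s$ is thin and $w_s=1$ otherwise. Define
\[
V=\prod_s\frac{w_s\,r_s^{-\theta}}{\chi(r_s)},\qquad F_i=2^{-\theta l\Delta_i\Psi}\prod_{s\text{ in block }i}\frac{\chi(r_s)}{w_s},
\]
where products run over the steps of the path and $\Delta_i\Psi$ is the increase in block $i$. Then $Q(C)^\theta\le2^{l^2\beta}Q(C_0)^\theta\,V\prod_iF_i$.

The test point enters each child with probability equal to its relative volume. Each factor of $V$ therefore has conditional mean at most $1+2^b\eta^{1-\theta}\le1+1/b$. Hence $\E_XV\le e^{T/b}$.

It remains to bound the $F_i$ on every path. Always $F_i\le2^b$. If the block has a thin step, then $F_i\le1$. If the block is of the kind considered in \eqref{prog}, its steps from $\tau_j$ onward consist of end cuts and at most $n_{j,S}$ middle cuts. Then
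\[
F_i\le e\,2^{\theta(\tau_j-1+n_{j,S})}\,2^{-\theta l\Delta_i\Psi}\le e\,2^l\Lambda_i^\theta .
\]
The remaining blocks are the last one and at most $b^{-2}\log n$ others. Together they contribute at most $2^bn^{1/b}$. Multiplying the bounds proves the lemma.
\end{proof}

\begin{lemma}\label{l8}
There is $\theta_0>0$ such that $\E\Lambda^\theta\le Ke^{l^2\theta^2b}$ for $0<\theta\le\theta_0$. If $0<\theta\le1$ and $(d-m)/(d-1)\le2^{-\theta}$, then $\E\Lambda^\theta\le K$. The constants do not depend on $b$.
\end{lemma}

\begin{proof}
Let $\pi_a$ be the probability that a candidate set $M$ meets a given set of size $a$, with $\pi_0=0$. For $A\subset S$ with $|A|=a$, put
\[
G=\mathbf 1\{M\cap S\ne\emptyset\}-(l/a)\mathbf 1\{M\cap A\ne\emptyset\},\qquad\mu_a=\E2^{\theta G}.
\]
Replace the maximum in $\Lambda$ by a sum and condition on $\tau_j$. This gives
\[
\E\Lambda^\theta\le K\max(1,\mu_1,\dots,\mu_l)^b\sum_{i\ge0}\{(1-m/d)2^\theta\}^i .
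\]
The series is bounded by a constant under either hypothesis.

Put $\rho=(d-m)/(d-1)$. The increments $q_i=\pi_i-\pi_{i-1}=\binom{d-i}{m-1}/\binom dm$ satisfy $q_{i+1}\le\rho q_i$. Since $\rho\le1$, we have $\pi_a/a\ge\pi_l/l$, that is, $\E G\le0$. Hoeffding's lemma gives $\mu_a\le e^{l^2\theta^2}$, which proves the first claim.

For the second, put $r=2^{-\theta}\ge\rho$. Then $q_ir^{-i}$ is nonincreasing, so $\pi_a/\pi_l\ge(1-r^a)/(1-r^l)$. The function $y\mapsto\log(1-r^{e^y})$ is concave, because its derivative is $v/(e^v-1)$ with $v=e^y\log(1/r)$. Hence
\[
(1-r^a)(1-r^{l/a})\ge(1-r)(1-r^l).
\]
Combining the two inequalities, we get $r(\mu_a-1)=\pi_l(1-r)-\pi_a(1-r^{l/a})\le0$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Apply Lemmas \ref{l7} and \ref{l8} with $C_0=[0,1]^d$ and a small $\theta$. Markov's inequality gives
\[
\Pp\bigl(Q(C)>n^{\varepsilon/2}\bigr)\le K_b\,n^{-\theta\varepsilon/2+K\theta^2+K/b}+O(n^{-2}).
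\]
The exponent is negative if we choose first $\theta$ small and then $b$ large. The first two assertions follow from \eqref{shape}. For the third, use $|\bar Y_C-R(X)|\le|\bar Y_C-\bar R_C|+Kh(C)$. Apply Markov's inequality to the first bound of Lemma \ref{l3}, noting that $1/k\le(k/n)^{2/l}$. A union bound over the trees gives the statement about forests. \qed

\subsection{Proof of Corollary \ref{c1}}

Fix $\varepsilon_0>0$. Choose $c_0>0$ so that $\min_{j\in S}|\partial_jR(X)|\ge2c_0$ with probability at least $1-\varepsilon_0$. By uniform continuity, there is $h_0>0$ such that Assumption \ref{a2} holds on every rectangle $C$ that contains such a point and has $h(C)\le h_0$.

For $j\in S$, the quantity $\sup_t\sqrt{t(1-t)}\,|\bar R_B-\bar R_{B'}|$ is continuous in the endpoints of $C$, including when other sides reduce to points. By hypothesis it is positive when $h_j>0$. By compactness it is at least some $c>0$ when $h_j\ge h_0$.

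Lemma \ref{l2}(a) and the upper bound in Lemma \ref{l2}(b) do not use $c_0$. So if a relevant side of length at least $h_0$ is offered, the selected cut $(j,t)$ has $j\in S$ and $\sqrt{t(1-t)}\,h_j\ge c/L$. Such a cut lowers $\sum_{j\in S}h_j$ by at least $(c/L)^2$ in both children, which can happen only boundedly often.

Hence there is a fixed depth $T_0$ by which, with probability at least $1-\varepsilon_0-o(1)$, the path has ended or has $h\le h_0$. The tree truncated at depth $T_0$ has at most $2^{T_0}$ cells. With probability at least $1-\varepsilon_0$, the cell $C_0$ containing $X$ therefore has volume at least $\varepsilon_02^{-T_0}$. In that case it is not a leaf, and $Q(C_0)$ is bounded.

Proposition \ref{p1} and Lemma \ref{l7} are uniform over starting rectangles, and use the lower bound on the derivatives only inside the starting rectangle. The remaining schedule is independent of $C_0$. The proof of Theorem \ref{t1} thus applies from $C_0$, with total failure probability at most $3\varepsilon_0+o(1)$. Let $\varepsilon_0\to0$ and take a union bound over the trees. \qed

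\subsection{Proof of Theorem \ref{t2}}

Fix $\theta<2/l$, so that $\theta<1$. Since $h\le1$, \eqref{shape} gives $h(C)^2\le h(C)^{l\theta}\le(2k/n)^\theta Q(C)^\theta$. By Lemmas \ref{l3} and \ref{l7}, with high probability over the data, every good schedule satisfies
\begin{equation}\label{fixed}
\|\hat g_\M-R\|^2\le K_b(\log^4n)\,(k/n)^{2/l}\,n^{2/l-\theta+K/b}\prod_{i\le\lceil T/b\rceil}\Lambda_i^{2/l}.
\end{equation}
For the infinite forest, Minkowski's inequality gives $\|\hat g-R\|\le\E_\M\|\hat g_\M-R\|$. Schedules that are not good contribute $O(n^{-2}\sqrt{\log n})$ on $\cE$. Under \eqref{cond}, Lemma \ref{l8} gives $\E\Lambda^{1/l}\le K$, and so $\E_\M\prod_i\Lambda_i^{1/l}\le Kn^{K/b}$. Taking $\theta$ close to $2/l$ and $b$ large proves the first assertion.

Under the stronger condition, Lemma \ref{l8} gives $\E\Lambda^{2/l}\le K$. We can then take the expectation of \eqref{fixed} itself. This bounds the MSE of one tree, and by Jensen's inequality that of every forest. \qed

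\subsection{Proof of Theorem \ref{t3}}

The function $g$ is linear, with slope at least $n^{-\gamma}$ in every feature. Let $T_0=\lfloor a\log n\rfloor$, where $a>0$ is so small that
\[
n^{1/2-\gamma}3^{-3T_0/2}\ge\log n,\qquad3^{-T_0}\ge n^{-1/(4+2l)}.
\]
On $\cE$, all cuts in the first $T_0$ levels have $t\in[1/3,2/3]$. Indeed, by induction the current node has volume and side lengths at least $3^{-T_0}$. Along every feature, $z_g$ is then $\sqrt{t(1-t)}$ times a factor of at least $\frac12\log n$ that does not depend on $t$. Lemma \ref{l2}(a) completes the induction.

With probability tending to one, a fixed positive fraction of these levels offer no feature of $S$. If the path of $X$ reaches depth $T_0$, its leaf $C$ therefore has $\prod_{j\notin S}h_j(C)\le n^{-c_1}$ for some $c_1>0$. The tree has at most $2n^{l/(2+l)}$ leaves, so $|C|\ge n^{-l/(2+l)}/\log n$ with probability tending to one. It follows that
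\[
h(C)^l\ge n^{c_1-l/(2+l)}/\log n .
\]
If the path ends earlier, then $h(C)\ge3^{-T_0}$. In both cases $h(C)\ge n^{-1/(2+l)+2c}$ for some $c>0$.

Given its leaf, $X$ is uniform on it, and $g$ has slope one along the longest relevant side. So $|\bar Y_C-g(X)|\le n^{-c}h(C)$ has probability at most $2n^{-c}$. Thus one tree errs by at least $n^{-1/(2+l)+c}$ with probability tending to one.

Given the data and $X$, let $p_+$ and $p_-$ be the probabilities of such an error upward and downward. The $v$ trees of the forest are conditionally i.i.d. They all err in the same direction with probability
\[
\E(p_+^v+p_-^v)\ge2^{1-v}\,\E(p_++p_-)^v\longrightarrow2^{1-v}. \qed
\]

\subsection{Proof of Theorem \ref{t4}}

Here constants may also depend on $R$. Condition on the source data and put $\Delta=\|\delta\|$. By Jensen's inequality it suffices to treat one tree. If $\Delta>1/\log n$, Lemma \ref{l3} bounds the risk by $K\le K\Delta^2\log^2n$. Suppose from now on that $\Delta\le1/\log n$.

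\emph{The weights.} For a feature $U$ and a response $Y$, the squared distance covariance is
\[
\E|U-U'||Y-Y'|+\E|U-U'|\,\E|Y-Y'|-2\,\E|U-U'||Y-Y''|,
\]
where primes denote independent copies. It vanishes exactly under independence \citep{szekely}. For $\delta=0$ it is therefore zero off $S$. It is positive on $S$, where the conditional mean of $Y$ is strictly monotone. As in \citet[Lemma 3.4]{lipaul}, the formula shows that adding $\delta$ changes it by at most $8\Delta$.

The $V$-statistic has mean squared error $O(1/n)$. Outside an event of probability $O(n^{-1}\log^2n)$, the relevant weights thus exceed a positive constant and the others are at most $9/\log n$. The excluded event is independent of the fitting sample, so it contributes $O(n^{-1}\log^2n)$ to the risk.

Condition on such weights. Call level $s$ \emph{complete} if $S\subset M_s$. The first $l$ draws are all relevant with probability at least $1-K/\log n$, and then the level is complete. Let $N_0$ be the number of incomplete levels among the first $T$. With high probability, $N_0\le T/2$.

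\emph{The path.} Fix the schedule and work on $\cE$. Put $c_1=(c_0/32)^2$. Stop the path at the first node that is a leaf or satisfies
\begin{equation}\label{poll}
\int_C\delta^2>c_1h(C)^2|C| .
\end{equation}
The nodes at which paths stop because of \eqref{poll} are disjoint. They contribute at most $\Delta^2/c_1$ to $\E_Xh^2$, and later splits cannot increase $h$.

Before the path stops, the Cauchy--Schwarz inequality gives
\[
|z_g-z_R|\le\Bigl(n\int_C\delta^2\Bigr)^{1/2}\le\frac{c_0}{32}\max_j\sqrt{\psi_j}.
\]
At a complete level, the proof of \eqref{bal} therefore remains valid with $h_i=h(C)$. The cut is along a relevant side, and both pieces of that side have length at least $c_*h(C)$. If $K_0$ is large and $N_0\le T/2$, the path stops before depth $T$.

During a run of complete levels, the irrelevant sides do not change. Each ratio $h/h_j$ with $j\in S$ ends below the larger of its initial value and $1/c_*$. So the whole run multiplies $Q$ by at most $c_*^{-l}$. An incomplete level multiplies $Q$ by at most $|C_{s-1}|/|C_s|$, whose conditional mean over the test point is $2$. At the stopping node, then,
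\[
\E_XQ\le c_*^{-l}(2c_*^{-l})^{N_0},\qquad\text{and}\qquad\E(2c_*^{-l})^{N_0}\le(1+K/\log n)^T\le K .
\]
At a leaf, \eqref{shape} and $l\ge2$ give $h^2\le(2k/n)^{2/l}Q$. Hence $\E h^2\le K\{\Delta^2+(k/n)^{2/l}\}$. Insert this into Lemma \ref{l3}, set $k=k_*$, and average over the source data. \qed

\begin{thebibliography}{99}
\bibitem[Biau(2012)]{biau} Biau, G. (2012). Analysis of a random forests model. \emph{J. Mach. Learn. Res.} 13, 1063--1095.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford Univ. Press.
\bibitem[Breiman(2001)]{breiman01} Breiman, L. (2001). Random forests. \emph{Mach. Learn.} 45, 5--32.
\bibitem[Breiman et al.(1984)]{cart} Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). \emph{Classification and Regression Trees}. Wadsworth.
\bibitem[Cai and Pu(2024)]{caipu} Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. Preprint.
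\bibitem[Cattaneo et al.(2025)]{cattaneo} Cattaneo, M. D., Klusowski, J. M. and Yu, R. R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.
\bibitem[Chi et al.(2022)]{chi} Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50, 3415--3438.
\bibitem[Ishwaran(2015)]{ishwaran} Ishwaran, H. (2015). The effect of splitting on random forests. \emph{Mach. Learn.} 99, 75--118.
\bibitem[Klusowski(2020)]{klusowski20} Klusowski, J. M. (2020). Sparse learning with CART. \emph{NeurIPS}. arXiv:2006.04266.
\bibitem[Klusowski(2021)]{klusowski21} Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. \emph{AISTATS}.
\bibitem[Klusowski and Tian(2024)]{klusowskitian} Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.} 119, 525--537.
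\bibitem[Li and Paul(2025)]{lipaul} Li, C. and Paul, S. (2025). Transfer learning with distance covariance for random forest: Error bounds and an EHR application. arXiv:2510.10870.
\bibitem[Mazumder and Wang(2023)]{mazumder} Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. \emph{NeurIPS}. arXiv:2310.17114.
\bibitem[Mei et al.(2026)]{mei} Mei, T., Fan, Y., Leng, M. and Lv, J. (2026). CART random forests as sequential allocation over random opportunity sets: A stochastic-control theory of ensemble risk. arXiv:2605.26675.
\bibitem[Scornet et al.(2015)]{scornet} Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. \emph{Ann. Statist.} 43, 1716--1741.
\bibitem[Soonaye et al.(2026)]{soonaye} Soonaye, F., Pinot, R. and Scornet, E. (2026). Noise features as a regularization mechanism in random forests: A population analysis of tree complexity and MDI. arXiv:2612.13104.
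\bibitem[Stone(1982)]{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem[Sz\'ekely et al.(2007)]{szekely} Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.
\bibitem[Tassiulas and Ephremides(1993)]{te} Tassiulas, L. and Ephremides, A. (1993). Dynamic server allocation to parallel queues with randomly varying connectivity. \emph{IEEE Trans. Inform. Theory} 39, 466--478.
\bibitem[Vu and Watson(2026)]{vu} Vu, B. D. and Watson, D. S. (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
\bibitem[Wager and Walther(2015)]{wager} Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\bibitem[Xu et al.(2026)]{xu} Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
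\end{thebibliography}

\end{document}
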